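# Dynamic Panel GMM Estimation When Every Moment Condition May Be Invalid: Minimax Rates under Unknown Serial Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the autoregressive coefficient ρ of a fixed-effects dynamic panel can be estimated when serial correlation may invalidate all the Arellano–Bond moment conditions. We assume that the correlation is generated by roots in a compact subset K of the unit disc that excludes ρ, together with a rank condition and variance bounds. For sets such as discs and intervals, and T larger than a suitable multiple of log(NT), the minimax rate is $(NT)^{-\omega/2+o(1)}$. Here ω is the harmonic measure of the unit circle seen from ρ in the complement of K. We also find the exponent for shorter panels with T proportional to log N. A convex GMM estimator that selects error roots instead of moments attains these rates. When K is real, the errors have finitely many simple roots and T is large enough, the same estimator is root-NT consistent up to logarithms. Under a sign restriction, which holds for stationary sums of independent AR(1) errors with nonnegative roots, we obtain a uniformly valid confidence interval that also shrinks at this rate when there are finitely many roots. Without the sign restriction, no uniformly valid interval does so, even when the errors are in fact white noise.

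*Keywords and phrases:* dynamic panel, serial correlation, invalid moments, minimax rate, harmonic measure, adaptive confidence interval.

*JEL No.* C13, C14, C23

## 1 Introduction

The estimators of Anderson and Hsiao (1981) and Arellano and Bond (1991) use past outcomes as instruments, and they require serially uncorrelated errors. The usual remedies are to drop the short lags, to quasi-difference an error process of known order (Blundell and Bond, 2000), or to let the data select the valid moments (Andrews and Lu, 2001). Caner, Han and Lee (2015) develop the last remedy for long panels. They identify the model from exogenous regressors, treat every lagged-outcome moment as suspect, and aim to match an oracle that knows which moments are valid.

If the errors contain an autoregressive component, however, there is typically no valid lagged-outcome moment to find. The oracle then discards them all. The violations also decay geometrically, so they are not separated from zero as consistent selection requires. This raises a more basic question: how much can past outcomes reveal about ρ when the serial correlation is unknown?

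This paper answers that question. We describe the errors by a compact set $K$ that contains their roots but not ρ. A disc corresponds to geometric decay, and a real interval covers sums of arbitrarily many AR(1) components. Under a rank condition and variance bounds, we bound the minimax error from both sides by a polynomial extremal problem, for every $K$, $N$ and $T\ge3$. For regular $K$ and $T$ above a multiple of $\log(NT)$, the resulting rate is $(NT)^{-\omega/2+o(1)}$. The number ω is the probability that a planar Brownian motion started at ρ reaches the unit circle before it hits $K$. In shorter panels, the exponent solves an obstacle problem.

The optimal procedure combines invalid moments into nearly valid ones. For $\rho=0.6$ and $K=[0,0.5]$, the minimax rate is about $(NT)^{-0.23}$. Choosing the lag of a single instrument cannot beat about $(NT)^{-0.13}$, even with hindsight. For real $K$, our estimator also achieves the parametric rate, up to logarithms, whenever the errors have finitely many simple roots and enough periods are observed. Under a sign restriction, this adaptation extends to uniformly valid confidence intervals.

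Several lines of work are closely related. Lee (2012) and Galvao and Kato (2014) study standard panel estimators under misspecification, and Bonhomme (2025) discusses serial correlation as a threat to internal instruments. To our knowledge, optimal rates for this problem have not been obtained before. Armstrong and Kolesár (2021) derive near-optimal inference for a fixed number of locally misspecified moments. Here the number of moments may grow, and the violations at short lags are of order one.

Our tools have the following sources. The duality between estimators and least favorable models is that of Donoho (1994). Low (1997), Cai and Low (2004) and Cai, Low and Xia (2013) explain when confidence intervals can adapt. Harmonic measure is the classical gauge of stable analytic continuation (Trefethen, 2020), and complex interpolation yields minimax rates in Polyanskiy, Suresh and Wu (2017). The exponent for a disc is analogous to that of Hall and Welsh (1984). Penalizing a measure on roots appears in Shah et al. (2012), polynomial certificates in de Castro and Gamboa (2012), and positive moment representations of autocovariances in Berg and Song (2023).

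Section 2 defines the model and the estimator. Section 3 gives the rates, the adaptation results and extensions to additional regressors. Section 4 treats the choice of $K$ and computation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Root-Penalized GMM

### 2.1 The setup

We observe $y_{i,0},\dots,y_{i,T}$ for $i=1,\dots,N$, where $T\ge3$ and

$$y_{i,t}=\rho y_{i,t-1}+\mu_i+u_{i,t}. \tag{1}$$

The effects $\mu_i$ are unrestricted. Let $n=NT$, choose an integer $0\le m\le T-3$, and put $S=T-m-2$. Define

$$\hat c_h=\frac1{NS}\sum_{i=1}^N\sum_{s=1}^S\Delta y_{i,s}\,\Delta y_{i,s+h+1},\qquad c_h=E\hat c_h,\qquad h=0,\dots,m+1 .$$

The moment violations are

$$\tau_h=c_{h+1}-\rho c_h=\frac1{NS}\sum_{i,s}E[\Delta y_{i,s}\,\Delta u_{i,s+h+2}],\qquad h=0,\dots,m. \tag{2}$$

The equations $\tau_h=0$ are the usual moment conditions with differenced instruments, averaged over time. Our lower bounds apply to all estimators, including those that use levels.

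Let $K$ be a compact subset of the open unit disc that is symmetric about the real axis. By a *measure* we mean a complex measure that respects conjugation, so that its moments are real. On a real set this is a signed measure. We write $\|\nu\|$ for total variation, and we replace validity by

$$\tau_h=\int_Kz^h\,d\nu(z),\qquad h=0,\dots,m, \tag{3}$$

for an unknown measure ν. Two cases are of particular interest.

*Geometric decay.* Let $K=\{|z|\le r\}$. Then (3) implies $|\tau_h|\le\|\nu\|r^h$. Conversely, if $|\tau_h|\le Lr^h$, then the density $\sum_{h\le m}\tau_hr^{-h}e^{-ih\theta}$ on the circle $z=re^{i\theta}$ gives (3) with $\|\nu\|\le L\sqrt{m+1}$.

*Autoregressive components.* Let $u_{i,t}$ be a sum of AR(1) components with roots $\phi_j\in K$, whose innovations are uncorrelated with past outcomes. Then (3) holds with atoms at the $\phi_j$. The innovation variances may change over time, and the roots may differ across individuals. If the panel is stationary and the components are independent with variances $\sigma_j^2$, then

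$$\nu=-\sum_j\frac{\sigma_j^2\phi_j(1-\phi_j)^2}{1-\rho\phi_j}\,\delta_{\phi_j}. \tag{4}$$

In particular, $\nu\le0$ when the roots are nonnegative.

### 2.2 The estimator

For a candidate coefficient $\rho'\in[-1,1]$ and a measure $\nu'$ on $K$, define the GMM criterion

$$J(\rho',\nu')=NS\sum_{h=0}^m\frac1{(h+1)^2}\Big(\hat c_{h+1}-\rho'\hat c_h-\int z^h\,d\nu'\Big)^2 .$$

Given $\lambda\ge1$, the *root-penalized GMM estimator* is

$$(\hat\rho,\hat\nu)\in\arg\min\big\{\|\nu'\|:\ J(\rho',\nu')\le\lambda^2\big\}. \tag{5}$$

We set $\hat\rho=0$ if the program is infeasible. Caner, Han and Lee (2015) attach a penalized parameter to each suspect moment. Program (5) attaches one to each possible error root.

To see what determines its accuracy, take a polynomial $f(z)=\sum_hf_hz^h$. The combined moment has violation $\sum_hf_h\tau_h=\int f\,d\nu$, which is small if $f$ is small on $K$. The choice $f=z^h$ drops lags, and a factor $z-\phi$ quasi-differences the residual. Sampling error grows with the coefficients of $f$, while relevance is governed by $f(\rho)$. With $\|f\|_K=\max_K|f|$ and $\|f\|_2^2=\sum_h|f_h|^2$, we therefore define

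$$\Phi(n,m;x)=\max\big\{|f(x)|:\ \deg f\le m,\ \ \|f\|_K+n^{-1/2}\|f\|_2\le1\big\}. \tag{6}$$

Constant polynomials show that $\Phi\ge1/2$.

## 3 Statistical Theory

### 3.1 Assumptions

Fix a nondegenerate compact interval $R\subset(-1,1)$ whose distance from $K$ is at least $d\in(0,1]$. Fix also positive constants $L$, $a$ and $B$.

**Assumption 1.** *(i) $\rho\in R$, and (3) holds with $\|\nu\|\le L$. (ii) The number $A=c_0-\int(z-\rho)^{-1}d\nu(z)$ satisfies $|A|\ge a$.*

**Assumption 2.** *$|c_0|\le B$, and $\mathrm{Var}(\hat c_h)\le B/(NS)$ for $h=0,\dots,m+1$.*

Solving the recursion (2) gives

$$c_h=A\rho^h+\int\frac{z^h}{z-\rho}\,d\nu(z). \tag{7}$$

Assumption 1-(ii) is thus a rank condition. It prevents the errors from cancelling the root ρ. In the setting of (4),

$$A=-\frac{1-\rho}{1+\rho}\sum_j\frac{\sigma_j^2\,\rho\,(1-\phi_j^2)}{(1-\rho\phi_j)(\rho-\phi_j)} .$$

If $0\le\phi_j<\rho$, then $|A|\ge\mathrm{Var}(u_{i,t})(1-\rho)/(1+\rho)$, so the rank condition is automatic. Assumption 2 is the usual variance bound under weak dependence. Neither assumption requires Gaussianity or stationarity.

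Let $\mathcal P(K)$ be the class of models satisfying both assumptions. Its *minimax error* is the infimum of the numbers ε for which some estimator has $\sup_{\mathcal P(K)}P(|\tilde\rho-\rho|>\varepsilon)\le1/4$. In all lower bounds we take $a\le a_0$ and $B\ge B_0$, where $a_0$ and $B_0$ depend only on $R$. This ensures that the class contains a neighborhood of the Gaussian model with white noise errors. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K,R,d,L,a,B$.

### 3.2 The minimax rate

The upper bounds rest on the following lemma.

**Lemma 1.** *Under Assumptions 1 and 2, there is an event $\mathcal E$ of probability at least $1-7B/\lambda^2$ on which $J(\rho,\nu)\le\lambda^2$ and every pair with $J(\rho',\nu')\le\lambda^2$ satisfies*

$$|\rho'-\rho|\le\frac{3L/d+\|\nu'\|+2\lambda(m+1)}{a\,\Phi(NS,m;\rho)}. \tag{8}$$

Our first theorem shows that the same extremal problem limits every estimator.

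**Theorem 1.** *(i) Under Assumptions 1 and 2, on $\mathcal E$,*

$$|\hat\rho-\rho|\le C\lambda(m+1)/\Phi(NS,m;\rho).$$

*(ii) For each $\rho_0\in R$, there are two stationary Gaussian models in $\mathcal P(K)$ with ARMA errors, one of which has coefficient $\rho_0$ and white noise errors, with the following property. Under at least one of them, any given estimator has error at least $c/\Phi(n,T;\rho_0)$ with probability at least $1/3$.*

*(iii) Let $\bar r$ be the largest modulus in $K\cup R$. If $m\ge\log\sqrt n/\log(1/\bar r)$ and $T\ge2m+4$, then $\Phi(n,T;\rho)\le C\,\Phi(NS,m;\rho)$ for all $\rho\in R$.*

In long panels, taking $m$ of order $\log n$ and λ a large constant makes the bounds match up to a factor $\log n$, for every compact $K$.

We next evaluate Φ. Call $K$ *regular* if it is a finite union of compact connected sets, none a single point, and its complement is connected. Put $r=\max_K|z|$. Let $\omega=\omega_K$ be the continuous function on the closed unit disc that equals 0 on $K$, equals 1 on the unit circle, and is harmonic in between. Let $G$ be the Green function of $\mathbb C\setminus K$ with pole at infinity. For $0<\ell<\infty$, define

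$$e_\ell(x)=\sup_v v(x),$$

where $v$ ranges over subharmonic functions on $\mathbb C$ such that $v\le0$ on $K$, $v\le1$ on the unit circle, and $v(z)\le\ell\log|z|+O(1)$ at infinity. Set $e_\infty=\omega$.

**Theorem 2.** *Let $K$ be regular. Suppose that $n\to\infty$ and $T/\log\sqrt n\to\ell\in(0,\infty]$, and take*

$$m=\min\{T-3,\lceil\log^2n\rceil\},\qquad\lambda=\log n. \tag{9}$$

*Then the minimax error over $\mathcal P(K)$ is*

$$n^{-e/2+o(1)},\qquad e=\inf_{\rho\in R}e_\ell(\rho),$$

*and $\hat\rho$ attains this rate. Moreover,*

$$e_\ell(\rho)=\begin{cases}\omega(\rho)&\text{if }\ \ell\ge1/\log(1/r),\\ \ell\,G(\rho)&\text{if }\ \ell\le1/\max_{|z|=1}G(z).\end{cases}$$

*For all $N$ and $T$, the minimax error is at least $c\,n^{-\min_R\omega/2}$ and at least $c\,e^{-T\min_RG}$.*

The estimator does not use $R$, so it attains the rate on every subinterval at once. The theorem allows $N$ to stay fixed. Since $\omega<1$ inside the disc, the root-$n$ rate is never attainable uniformly over a regular class. With $T$ fixed, uniform consistency is impossible. By (8), letting $L$ grow like a power of $\log n$ does not change the exponent.

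For the disc of radius $r<|\rho|$, the two thresholds coincide, and

$$e_\ell(\rho)=\min\Big\{\ell\log\frac{|\rho|}r,\ \ 1-\frac{\log|\rho|}{\log r}\Big\}.$$

In this case one lag is enough. Take $m=h=\lceil\log\sqrt n/\log(1/r)\rceil$ and suppose $T\ge2h+4$. By (3) and (7), $\hat c_{h+1}-\rho\hat c_h=O_p(n^{-1/2})$ and $\hat c_h=A\rho^h+O_p(n^{-1/2})$. Hence $\hat c_{h+1}/\hat c_h$ has error $O_p(n^{-\omega(\rho)/2})$, with no logarithmic loss.

For an interval $K=[r_1,r_2]$ and $\rho>r_2$, the Schwarz–Christoffel formula gives

$$\omega(\rho)=\frac{I(\rho)}{I(1)},\qquad I(x)=\int_{r_2}^x\frac{dz}{\sqrt{(z-r_1)(z-r_2)(1-r_1z)(1-r_2z)}} .$$

At $\rho=0.6$, this is about $0.47$ for $K=[0,0.5]$. The disc of radius $0.5$ gives about $0.26$. The next result shows that choosing a lag cannot recover the difference.

**Proposition 1.** *Let the individuals be i.i.d., with $y_{i,t}$ stationary given $\mu_i$ and $0<|\rho|<1$. Let $u_{i,t}$ be stationary Gaussian AR(1) with root $\phi\notin\{0,\rho\}$. Put $\omega_0=\max\{0,\,1-\log|\rho|/\log|\phi|\}$ and take $m$ as in (9). For every $\varepsilon>0$, as $n\to\infty$,*

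$$P\Big(\min_{0\le h\le m}\big|\hat c_{h+1}/\hat c_h-\rho\big|\le n^{-\omega_0/2-\varepsilon}\Big)\to0 .$$

This covers every data-dependent choice among these lags. If $|\phi|\ge|\rho|$, no such choice achieves a polynomial rate. Theorem 2 requires only that ρ lie outside $K$.

### 3.3 The oracle property

The worst cases in Theorem 1 may have many error roots. With few roots, the same estimator converges as quickly, in order, as it would if they were known.

**Theorem 3.** *Let $K$ be real. Suppose that Assumptions 1 and 2 hold and that ν is supported on $k\ge0$ points. There are constants $m_0$ and $C_0$, depending only on these points and on $\rho,K,d,L,a$, such that for $m\ge m_0$, on $\mathcal E$,*

$$|\hat\rho-\rho|\le C_0\lambda/\sqrt{NS}.$$

The estimator uses neither $k$ nor the locations of the roots, and the masses may be arbitrarily small. If $T\ge2m+4$, then $NS\ge n/2$. Under (9), $NS\ge n/(m+3)$, so the rate is root-$n$ up to logarithms.

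For inference, let $K$ be real, and let $\mathcal P^-(K)$ be the subclass in which $\nu\le0$. Define

$$\hat{\mathcal C}=\{\rho'\in[-1,1]:\ J(\rho',\nu')\le\lambda^2\text{ for some }\nu'\le0\text{ on }K\}.$$

This set is an interval because $J$ is convex. It does not depend on $L$ or $a$.

**Theorem 4.** *Let $K$ be real.*

*(i) For every model in $\mathcal P^-(K)$, on $\mathcal E$, the interval $\hat{\mathcal C}$ contains ρ and has length at most $C\lambda(m+1)/\Phi(NS,m;\rho)$. If ν has at most $k$ atoms and no other mass, and $m\ge2k+2$, its length is also at most*

$$\frac{4^{k+2}(2k+3)\,\lambda}{a\,d^{2k+2}\sqrt{NS}} .$$

*(ii) For each $\rho_0\in R$, the error bound of Theorem 1-(ii) also holds for two stationary Gaussian models in $\mathcal P^-(K)$. If $K\subset(0,1)$, their errors can be taken to be sums of white noise and independent AR(1) components.*

*(iii) Suppose an interval has coverage at least $1-\alpha$ on all of $\mathcal P(K)$. Under the white noise model of Theorem 1-(ii), its length is at least $c/\Phi(n,T;\rho_0)$ with probability at least $2/3-2\alpha$.*

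Choosing $\lambda^2\ge7B/\alpha$ gives coverage $1-\alpha$ in finite samples. If $B$ is unknown, any $\lambda\to\infty$ gives uniform coverage tending to one.

The sign restriction therefore leaves the worst-case rate unchanged but permits adaptation. With $k=0$, part (i) applies as soon as $T\ge5$. The interval then has parametric length under white noise, while remaining valid for any number of AR(1) components. Part (iii) shows that this is impossible for regular $K$ when the sign is unrestricted.

### 3.4 Additional regressors

A strictly exogenous regressor provides a second source of identification. The two sources do not reinforce each other at the level of rates.

**Proposition 2.** *Add $\beta x_{i,t}$ to (1), where the $x_{i,t}$ are i.i.d. standard normal and independent of the errors. With the error processes constructed as in Theorem 1-(ii), its conclusion holds with lower bound $c/\{\Phi(n,T;\rho_0)+|\beta|\sqrt n\}$, even if β is known.*

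The term $|\beta|\sqrt n$ corresponds to the instrument $x_{i,t-2}$, whose first-stage covariance is $\beta(\rho-1)$. Exogenous regressors with nonvanishing coefficients can thus restore the parametric rate. When $|\beta|\sqrt n\le\Phi$, the lower bound retains its order.

Regressors subject to feedback can be included through a panel vector autoregression $y_{i,t}=\Theta y_{i,t-1}+\mu_i+u_{i,t}$ of fixed dimension. Form $\hat c_h$ from $\Delta y_{i,s+h+1}\Delta y_{i,s}'$. Define $\hat\Theta$ by (5), summing $J$ and $\|\nu'\|$ over matrix entries and restricting candidates to $\|\Theta'\|\le D$.

**Corollary 1.** *Suppose that $\|\Theta\|\le D$, that $c_{h+1}-\Theta c_h=\int z^hd\nu$ for $h\le m$ with $\|\nu\|\le L$, and that Assumption 2 holds entrywise. Suppose also that $\|(zI-\Theta)^{-1}\|\le1/d$ on $K$, and that $A=c_0-\int(zI-\Theta)^{-1}d\nu$ has smallest singular value at least $a$. With probability at least $1-C/\lambda^2$, every unit eigenvector $v$ of Θ, with eigenvalue θ, satisfies*

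$$\|(\hat\Theta-\Theta)v\|\le C\lambda(m+1)/\Phi(NS,m;\theta).$$

*Here $C$ also depends on $D$ and the dimension.*

## 4 Computation

### 4.1 Choice of the root set

The persistence of the errors is usually unknown. Take a finite family $K_1\subset K_2\subset\cdots$, such as discs or intervals $[0,r]$ over a grid of $r$. Select the first set for which (5) has a solution with $\|\hat\nu\|\le\lambda$, and report that solution.

**Theorem 5.** *(i) If the model lies in $\mathcal P(K_j)$ for some $j$ and $\lambda\ge L$, this estimator satisfies the bound of Theorem 1-(i) for $K_j$. The larger sets in the family may contain ρ.*

*(ii) Let $K$ and $K'$ be regular and disjoint from $R$, with neither contained in the other. The minimax error over $\mathcal P(K)\cup\mathcal P(K')$ is at least $c\,n^{-e'/2}$, for some $e'$ strictly smaller than both $\min_R\omega_K$ and $\min_R\omega_{K'}$.*

Adaptation along a nested family thus costs nothing in the exponent. In long panels, no estimator attains the optimal exponents for two non-nested sets simultaneously.

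### 4.2 Optimization

Program (5) is jointly convex in $(\rho',\nu')$. Replacing $K$ by a symmetric finite subset with mesh $(NS)^{-1/2}$ turns it into a second-order cone program. Moving the mass of ν to this grid does not increase $\|\nu\|$ and preserves a sign restriction. Since $|z^h-z'^h|\le hr^{h-1}|z-z'|$, it changes $\sqrt J$ by at most $L/\sqrt{1-r^2}$. The upper bounds and coverage statements therefore hold for the discretized program if $\lambda\ge2L/\sqrt{1-r^2}$, with $28B/\lambda^2$ in place of $7B/\lambda^2$.

## 5 Conclusion

Past outcomes remain informative about state dependence even when none is a valid instrument. Under the stated rank and variance conditions, the attainable rate is determined by the position of ρ relative to the possible error roots and by the ratio of $T$ to $\log(NT)$. A convex program attains that rate. For real roots it adapts to errors of low order, and a sign restriction makes the adaptation available to confidence intervals. Our results concern rates. Sharp constants, data-driven critical values and finite-sample performance remain to be studied.

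## Appendix

**Proof of Lemma 1** For $v\in\mathbb R^{m+1}$, let $|v|_W^2=\sum_hv_h^2/(h+1)^2$. Define

$$\mathcal E=\Big\{|(\hat c_h-c_h)_{h\le m}|_W+|(\hat c_{h+1}-c_{h+1})_{h\le m}|_W\le\lambda/\sqrt{NS}\Big\}.$$

The square of the sum has expectation at most $4(\pi^2/6)B/(NS)$. Hence $P(\mathcal E^c)\le7B/\lambda^2$. On $\mathcal E$, we have $J(\rho,\nu)\le\lambda^2$ by (2) and (3).

If $J(\rho',\nu')\le\lambda^2$, then on $\mathcal E$ the vector with entries

$$c_{h+1}-\rho'c_h-\int z^hd\nu'=(\rho-\rho')c_h+\int z^h\,d(\nu-\nu')$$

has $W$-norm at most $2\lambda/\sqrt{NS}$. Multiply by the coefficients of a polynomial $f$ of degree at most $m$, sum, and use (7). The Cauchy–Schwarz inequality gives

$$\Big|(\rho-\rho')\Big\{Af(\rho)+\int\frac{f\,d\nu}{z-\rho}\Big\}+\int f\,d(\nu-\nu')\Big|\le\frac{2\lambda(\deg f+1)\|f\|_2}{\sqrt{NS}}. \tag{A.1}$$

Take $f$ extremal for $\Phi=\Phi(NS,m;\rho)$. Since $|\rho-\rho'|\le2$, we obtain

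$$a\Phi\,|\rho-\rho'|\le2L/d+L+\|\nu'\|+2\lambda(m+1),$$

which implies (8). **Q.E.D.**

All the lower bounds use one construction.

**Lemma A.1.** *There is $c>0$ with the following property. Let $\rho_0\in R$ and $\Phi=\Phi(n,T;\rho_0)$. There is a finitely supported measure ζ on $K$ with $\|\zeta\|\le\Phi$ for which the following holds. Take $|\delta|\le c/\Phi$ with $\rho_1=\rho_0+\delta\in R$. Take a finitely supported measure $\eta_0$ on $K$ with $\|\eta_0\|\le2c$, and put*

$$\eta_1=\Big(1-\frac\delta{z-\rho_0}\Big)\eta_0-\delta\zeta. \tag{A.2}$$

*Then there are stationary Gaussian models $P_0,P_1\in\mathcal P(K)$ at total variation distance at most $1/3$. Model $P_j$ has coefficient $\rho_j$, violation measure $\nu_j=-(1-z)^2\eta_j$, and error autocovariances $\int z^{h-1}(1-\rho_jz)\,d\eta_j$ at lags $h\ge1$.*

**Proof of Lemma A.1** On polynomials of degree at most $T$, evaluation at $\rho_0$ has norm Φ with respect to $\|f\|_K+n^{-1/2}\|f\|_2$. The dual unit ball of a sum of seminorms is the sum of their dual unit balls. Thus there are ζ and $b$ with

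$$\rho_0^h=\int z^hd\zeta+b_h\quad(0\le h\le T),\qquad\|\zeta\|\le\Phi,\qquad\|b\|_2\le\Phi/\sqrt n. \tag{A.3}$$

Carathéodory's theorem allows ζ to have finite support. Averaging with complex conjugates makes $b$ real and makes ζ respect conjugation.

Take $2c\le\min\{d,|R|\}/2$, where $|R|$ is the length of $R$. Then $|\delta|\le d/2$ and $\|\eta_1\|\le4c$. Define

$$\gamma_j(h)=\alpha_j\rho_j^{|h|}+\int\frac{z^{|h|}}{z-\rho_j}\,d\eta_j,\qquad h\in\mathbb Z,$$

where $\alpha_0=1$ and $\alpha_1$ is chosen so that $\gamma_1(0)=\gamma_0(0)$. Then $\alpha_1=1+O(c)$ and $\sum_h|\gamma_j(h)-\rho_j^{|h|}|=O(c)$. For small $c$, each $\gamma_j$ is therefore an autocovariance function whose spectral density is bounded above and away from zero by constants depending only on $R$.

Under $P_j$, let the individuals be independent centered Gaussian processes with autocovariance $\gamma_j$. Set $\mu_i=0$ and $u_{i,t}=y_{i,t}-\rho_jy_{i,t-1}$. For $h\ge0$,

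$$E[y_{i,s}u_{i,s+h+1}]=\gamma_j(h+1)-\rho_j\gamma_j(h)=\int z^hd\eta_j. \tag{A.4}$$

This gives the stated error autocovariances and, after differencing, the stated $\nu_j$. Also $c_h=2\gamma_j(h+1)-\gamma_j(h)-\gamma_j(h+2)$, so $A=-(1-\rho_j)^2\alpha_j$. Assumption 1 follows for small $c$, with $a_0=\min_R(1-\rho)^2/2$. Assumption 2 follows from the bound $\mathrm{Var}(w'Qw)\le2\|\mathrm{Cov}(w)\|^2\|Q\|_F^2$ for centered Gaussian $w$.

Let $D_h=\gamma_1(h)-\gamma_0(h)$. By (A.2)–(A.4), $D_0=0$ and, for $0\le h\le T$,

$$D_{h+1}-\rho_1D_h=\int z^hd(\eta_1-\eta_0)+\delta\gamma_0(h)=\delta\Big(\rho_0^h-\int z^hd\zeta\Big)=\delta b_h .$$

Hence $\sum_{h\le T}D_h^2\le\delta^2\|b\|_2^2/(1-|\rho_1|)^2=O(c^2/n)$. The covariance matrices $\Sigma_j$ of $(y_{i,0},\dots,y_{i,T})$ have eigenvalues bounded above and away from zero. The Kullback–Leibler divergence is therefore at most a constant times

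$$N\|\Sigma_1-\Sigma_0\|_F^2\le2N(T+1)\sum_{h\le T}D_h^2=O(c^2).$$

Pinsker's inequality completes the proof for small $c$. **Q.E.D.**

**Proof of Theorem 1** On $\mathcal E$, the true pair is feasible in (5), so $\|\hat\nu\|\le\|\nu\|\le L$. Part (i) follows from Lemma 1.

For (ii), apply Lemma A.1 with $\eta_0=0$ and $|\delta|=c/\Phi$, choosing the sign so that $\rho_1\in R$. Both error spectra are rational, and the errors under $P_0$ are white noise. Any estimator has error at least $|\delta|/2$ with probability at least $(1-1/3)/2$ under one of the two models.

For (iii), let $f$ be extremal for $\Phi(n,T;\rho)$, and let $f_m$ be its truncation to degree $m$. On $|z|\le\bar r$,

$$|f-f_m|\le\sqrt n\,\bar r^{\,m+1}/\sqrt{1-\bar r^2}\le C .$$

Since $NS\ge n/2$, we have $\|f_m\|_K+(NS)^{-1/2}\|f_m\|_2\le C$. Thus $\Phi(n,T;\rho)\le C+C\Phi(NS,m;\rho)$. The additive constant can be absorbed because $\Phi\ge1/2$. **Q.E.D.**

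**Proof of Theorem 2** We use standard facts on harmonic measure and Green functions from Ransford (1995).

*Step 1: upper bounds on Φ.* Let $f$ satisfy the constraint defining $\Phi(n,T;\rho)$. The function $\log|f|$ is subharmonic and nonpositive on $K$. Consider harmonic measure at ρ for the disc with $K$ removed. Its restriction to the unit circle has mass $\omega=\omega(\rho)$. This restriction is dominated by the Poisson measure of the disc, and hence by $C$ times normalized arc length. Jensen's inequality gives

$$\log|f(\rho)|\le\omega\log(C\|f\|_2/\omega).$$

Since $\omega^{-\omega}$ is bounded,

$$\Phi(n,T;\rho)\le Cn^{\omega(\rho)/2}. \tag{A.5}$$

The maximum principle applied to $\log|f|-TG$ gives $\Phi(n,T;\rho)\le e^{TG(\rho)}$. Together with Theorem 1-(ii), these prove the last assertion of the theorem and the lower bound for $\ell=\infty$.

For finite $\ell$, we have $|f|\le\sqrt{n(T+1)}$ on the unit circle. Thus $\log|f|/\log\sqrt{n(T+1)}$ is admissible for $e_{\ell_n}$, where $\ell_n=T/\log\sqrt{n(T+1)}\to\ell$. Rescaling admissible functions shows that $e_{\ell_n}\le\max\{1,\ell_n/\ell\}e_\ell$. Therefore $\Phi(n,T;\rho)\le n^{e_\ell(\rho)/2+o(1)}$, and Theorem 1-(ii) gives the lower bound.

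*Step 2: the two explicit regimes.* The maximum principle gives $e_\ell\le\omega$ in the disc and $e_\ell\le\ell G$. If $\ell\max_{|z|=1}G\le1$, then $\ell G$, extended by zero on $K$, is admissible. Hence $e_\ell=\ell G$.

If $\ell\ge1/\log(1/r)$, comparison on the annulus $r\le|z|\le1$ gives

$$\omega(z)\ge1+\frac{\log|z|}{\log(1/r)}\ge1+\ell\log|z|.$$

Define $v=\omega$ on the closed disc and $v=1+\ell\log|z|$ outside. The function $v$ is continuous and is harmonic away from $K$ and the circle. It satisfies the sub-mean inequality on $K$ because $v\ge0$, and on the circle by the last display. It is therefore admissible, and $e_\ell=\omega$.

*Step 3: attainment.* By Step 2, if $\ell=\infty$ we may replace it in this step by $1/\log(1/r)$. We use the following theorem of Siciak (1981); see also Saff and Totik (1997, Appendix B). Let $E\subset\mathbb C$ be compact and $Q$ continuous on $E$. At every $x$, the supremum of $v(x)$ over subharmonic $v$ with $v\le Q$ on $E$ and $v\le\log|z|+O(1)$ at infinity equals

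$$\sup\{j^{-1}\log|p(x)|:\ j\ge1,\ \deg p\le j,\ |p|\le e^{jQ}\text{ on }E\}.$$

Take $E$ to be the union of $K$ and the unit circle, with $Q=0$ on $K$ and $Q=1/\ell$ on the circle. Fix $\varepsilon>0$. For each point of $R$, we obtain $j$ and a polynomial $p$ of degree at most $j$ such that $|p|\le1$ on $K$, $|p|\le\exp(j/\ell)$ on the circle, and

$$\log|p(\rho)|\ge j(e-\varepsilon)/\ell$$

throughout a neighborhood of that point. Finitely many such neighborhoods cover $R$.

Put $M=\lfloor\min\{m,\ell\log\sqrt{NS}\}/j\rfloor$. The polynomial $p^M/2$ is feasible for $\Phi(NS,m;\rho)$. Since $n/(m+3)\le NS\le n$, we have $jM=(\ell+o(1))\log\sqrt n$. Consequently,

$$\inf_{\rho\in R}\Phi(NS,m;\rho)\ge n^{(e-\varepsilon)/2-o(1)}.$$

Theorem 1-(i) now gives the upper bound, with failure probability at most $7B/\log^2n$. **Q.E.D.**

**Proof of Proposition 1** By (4) and (7), $\tau_h=v\phi^h$ with $v\ne0$, and $|c_h|\le C|\phi|^{h(1-\omega_0)}$. Put

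$$\xi=(m+2)\log n/\sqrt{NS}=n^{-1/2+o(1)}.$$

By Chebyshev's inequality, $\max_h|\hat c_h-c_h|\le\xi$ with probability tending to one. On this event, let $g_h=\hat c_{h+1}-\rho\hat c_h$ and $\delta=n^{-\omega_0/2-\varepsilon}$. If lag $h$ gives error at most δ, then

$$|g_h|\le\delta\big(C|\phi|^{h(1-\omega_0)}+\xi\big). \tag{A.6}$$

First suppose $|v\phi^h|\ge4\xi$. Then $|g_h|\ge|v\phi^h|/2$, so (A.6) implies $|\phi|^{h\omega_0}\le C\delta$. For large $n$, this contradicts $|\phi|^h\ge n^{-1/2}$.

For the remaining lags, $h\ge c\log n$, and (A.6) implies $|g_h|\le n^{-1/2-\varepsilon+o(1)}$. By the Gaussian fourth-moment formula, $NS^2\,\mathrm{Var}(g_h)$ equals

$$\sum_{s,s'\le S}\gamma_{\Delta y}(s-s')\,\gamma_{\Delta u}(s-s')$$

plus a sum of products of cross-covariances. The displayed sum is at least $cS$. Indeed, the product sequence has spectral density proportional to the convolution of the two spectra, which is continuous and strictly positive. The cross-covariance sum is $o(S)$ uniformly in these lags, because cross-covariances decay geometrically and each product has a factor at lag at least $h$. Thus $\mathrm{Var}(g_h)\ge c/(NS)$.

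Carbery and Wright (2001) show that a quadratic polynomial $g$ in Gaussian variables satisfies $P\{|g|\le t(Eg^2)^{1/2}\}\le C\sqrt t$ for a universal $C$. Each remaining lag therefore satisfies (A.6) with probability at most $n^{-\varepsilon/2+o(1)}$. A union bound over $m+1$ lags finishes the proof. **Q.E.D.**

**Proof of Theorem 3** Let $z_1,\dots,z_k$ be the support points, and let $\sigma_j\in\{-1,1\}$ be the signs of their masses, chosen arbitrarily for zero masses. Put $\Pi(z)=\prod_j(z-z_j)^2$. Let $H$ be a real polynomial with $H(z_j)=\sigma_j$ and $H'(z_j)=0$.

Choose a continuous function χ on $[-1,1]$ that equals $\sigma_j\{1-(z-z_j)^2\}$ near each $z_j$ and has modulus less than one away from the $z_j$. Then $\psi=(\chi-H)/\Pi$ extends continuously. Also $|\chi|\le1-\varepsilon\Pi$ for some $\varepsilon>0$.

Apply the Weierstrass theorem on $K\cup\{\rho\}$. It gives real polynomials $q_\pm$ with $|q_\pm-\psi|\le\varepsilon$ on $K$ such that $f_\pm=H+\Pi q_\pm$ satisfy

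$$\pm f_\pm(\rho)\ge(1+L/d)/a.$$

By construction, $|f_\pm|\le1$ on $K$ and $f_\pm(z_j)=\sigma_j$. On $\mathcal E$, it follows that

$$\int f_\pm\,d(\nu-\hat\nu)\ge\|\nu\|-\|\hat\nu\|\ge0.$$

The expression in braces in (A.1) is at least $1$ for one of $f_\pm$ and at most $-1$ for the other. Choose the polynomial for which it has the sign of $\rho-\hat\rho$. Then (A.1) yields

$$|\hat\rho-\rho|\le2\lambda\max_\pm(\deg f_\pm+1)\|f_\pm\|_2/\sqrt{NS},$$

provided that $m\ge\max_\pm\deg f_\pm$. Maximizing over the $2^k$ sign patterns defines $m_0$ and $C_0$. **Q.E.D.**

**Proof of Theorem 4** For (i), coverage follows from Lemma 1. Let $\rho'\in\hat{\mathcal C}$, with associated measure $\nu'\le0$. Taking $f=1$ in (A.1) gives

$$\|\nu'\|=-\int d\nu'\le L+2B+2\lambda.$$

The first length bound follows from (8).

Now suppose that ν has exactly $k$ atoms; the claimed bound increases with $k$. With Π as in the preceding proof, take

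$$f_+=\Pi,\qquad f_-=\Pi\cdot\{(z-\rho)^2-d^2\}.$$

Both are nonnegative on $K$ and vanish on the support of ν. Hence $\int f_\pm d\nu/(z-\rho)=0$ and $\int f_\pm\,d(\nu-\nu')\ge0$. Moreover, $\pm f_\pm(\rho)\ge d^{2k+2}$, $\deg f_\pm\le2k+2$, and $\|f_\pm\|_2\le4^{k+1}$. Choose the polynomial for which $(\rho-\rho')Af_\pm(\rho)\ge0$. Then (A.1) gives

$$a\,d^{2k+2}|\rho-\rho'|\le2\lambda(2k+3)4^{k+1}/\sqrt{NS}.$$

Doubling this radius proves the second bound.

For (ii), use Lemma A.1 with $|\delta|=c/\Phi$ and $\eta_0=2|\delta||\zeta|$. Since $|\delta|\le d/2$, equation (A.2) gives $\eta_1\ge0$. Thus $\nu_0,\nu_1\le0$, and the two-point argument applies. If $K\subset(0,1)$, the error autocovariances at positive lags are those of independent AR(1) components with variances given by the masses of $z^{-1}(1-\rho_jz)\eta_j$. Their total variance is $O(c)$. For small $c$, the remaining variance is positive and is supplied by white noise.

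For (iii), use the pair in Theorem 1-(ii). Under $P_0$, the interval contains $\rho_0$ with probability at least $1-\alpha$. It contains $\rho_1$ with probability at least $1-\alpha-1/3$. It therefore contains both with probability at least $2/3-2\alpha$. **Q.E.D.**

**Proof of Proposition 2** Use Lemma A.1 with $\eta_0=0$ and $|\delta|=c/(\Phi+|\beta|\sqrt n)$. Under $P_j$, add $\beta\sum_{l\ge0}\rho_j^lx_{i,t-l}$ to $y_{i,t}$. Reveal the entire path of the regressor, which can only help the estimator. The conditional covariance matrices are unchanged. The difference in conditional means has expected squared norm at most $Cn\beta^2\delta^2$. The divergence remains $O(c^2)$, so the two-point argument applies. **Q.E.D.**

**Proof of Corollary 1** The analogue of (7) is $c_h=\Theta^hA+\int z^h(zI-\Theta)^{-1}d\nu$. Repeat the proof of Lemma 1 entrywise. With probability at least $1-C/\lambda^2$,

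$$\|(\hat\Theta-\Theta)f(\Theta)A\|\le C\lambda(m+1)$$

for every $f$ of degree at most $m$ with $\|f\|_K+(NS)^{-1/2}\|f\|_2\le1$. Multiply on the right by $A^{-1}v$, use $f(\Theta)v=f(\theta)v$, and maximize over $f$. **Q.E.D.**

**Proof of Theorem 5** For (i), the event $\mathcal E$ does not depend on the root set. On it, the true pair is feasible for $K_j$ and has $\|\nu\|\le\lambda$. The selected set is thus contained in $K_j$, and $\|\hat\nu\|\le\lambda$. Apply (8) with $K_j$.

For (ii), apply Lemma A.1 to $K\cup K'$. Write $\zeta=\zeta_1+\zeta_2$, with $\zeta_1$ supported in $K$ and $\zeta_2$ in $K'$. Take $|\delta|=c/\Phi$ and

$$\eta_0=\delta\Big(1-\frac\delta{z-\rho_0}\Big)^{-1}\zeta_1.$$

Then $\|\eta_0\|\le2c$ and $\eta_1=-\delta\zeta_2$. Hence $P_0\in\mathcal P(K)$ and $P_1\in\mathcal P(K')$.

Define $\omega_{K\cup K'}$ as before, with value zero on any bounded component of the complement of $K\cup K'$. The bound (A.5) still holds, by the maximum principle on those components. This gives the lower bound with $e'=\min_R\omega_{K\cup K'}$.

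Finally, $\omega_K-\omega_{K\cup K'}$ is nonnegative and superharmonic on the disc with $K$ removed, which is connected. It is positive on the nonempty set $K'\setminus K$, and therefore positive throughout. The same holds with $K$ and $K'$ interchanged. Since $R$ is compact, $e'$ is strictly smaller than both minima. **Q.E.D.**

## References

Anderson, T.W. and C. Hsiao (1981). Estimation of dynamic models with error components, *Journal of the American Statistical Association*, 76, 598–606.

Andrews, D.W.K. and B. Lu (2001). Consistent model and moment selection procedures for GMM estimation with application to dynamic panel data models, *Journal of Econometrics*, 101, 123–164.

Arellano, M. and S. Bond (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations, *Review of Economic Studies*, 58, 277–297.

Armstrong, T.B. and M. Kolesár (2021). Sensitivity analysis using approximate moment condition models, *Quantitative Economics*, 12, 77–108.

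Berg, S. and H. Song (2023). Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain, *Annals of Statistics*, 51, 2440–2470.

Blundell, R. and S. Bond (2000). GMM estimation with persistent panel data: An application to production functions, *Econometric Reviews*, 19, 321–340.

Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data, arXiv:2512.17576.

Cai, T.T. and M.G. Low (2004). An adaptation theory for nonparametric confidence intervals, *Annals of Statistics*, 32, 1805–1840.

Cai, T.T., M.G. Low, and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints, *Annals of Statistics*, 41, 722–750.

Caner, M., X. Han, and Y. Lee (2015). Adaptive elastic net GMM estimation with many invalid moment conditions: Simultaneous model and moment selection, Center for Policy Research Working Paper 177, Syracuse University.

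Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Mathematical Research Letters*, 8, 233–248.

de Castro, Y. and F. Gamboa (2012). Exact reconstruction using Beurling minimal extrapolation, *Journal of Mathematical Analysis and Applications*, 395, 336–354.

Donoho, D.L. (1994). Statistical estimation and optimal recovery, *Annals of Statistics*, 22, 238–270.

Galvao, A.F. and K. Kato (2014). Estimation and inference for linear panel data models under misspecification when both $n$ and $T$ are large, *Journal of Business and Economic Statistics*, 32, 285–309.

Hall, P. and A.H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation, *Annals of Statistics*, 12, 1079–1084.

Lee, Y. (2012). Bias in dynamic panel models under time series misspecification, *Journal of Econometrics*, 169, 54–60.

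Low, M.G. (1997). On nonparametric confidence intervals, *Annals of Statistics*, 25, 2547–2554.

Polyanskiy, Y., A.T. Suresh, and Y. Wu (2017). Sample complexity of population recovery, *Proceedings of the Conference on Learning Theory*.

Ransford, T. (1995). *Potential Theory in the Complex Plane*, Cambridge University Press.

Saff, E.B. and V. Totik (1997). *Logarithmic Potentials with External Fields*, Springer.

Shah, P., B.N. Bhaskar, G. Tang, and B. Recht (2012). Linear system identification via atomic norm regularization, *Proceedings of the IEEE Conference on Decision and Control*.

Siciak, J. (1981). Extremal plurisubharmonic functions in $\mathbb C^N$, *Annales Polonici Mathematici*, 39, 175–211.

Trefethen, L.N. (2020). Quantifying the ill-conditioning of analytic continuation, *BIT Numerical Mathematics*, 60, 901–915.
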